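\documentclass[runningheads]{llncs}

\usepackage{amssymb}
\usepackage{amsmath}

\DeclareMathOperator*{\argmax}{argmax}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\uE}{\overline{E}}
\newcommand{\uP}{\overline{P}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\lgl}{\mathrm{log}}
\newcommand{\MAP}{\mathrm{MAP}}

\begin{document}
\title{Posterior Adaptation With Uncertain\\ Class Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Posterior Adaptation With Uncertain Class Distributions}
\institute{}
\maketitle

\begin{abstract}
Bayes' Rule moves a classifier to new priors optimally when every class has one fixed distribution. If each class is only known to lie in a set of distributions, there are no true likelihoods to use. The Huber--Strassen theorem supplies a substitute for two classes and a special family of sets. We prove that for $k$ classes and arbitrary sets there is a single positive likelihood model whose worst-case MAP error is within a factor $O(k)$ of minimax retraining at all priors simultaneously, up to an arbitrarily small additive term. The order $k$ is optimal, even if the Huber--Strassen theorem applies to every pair of classes and the class weights are tuned freely for each prior. The posteriors of the same model are within $O(k\log k)$ of the minimax log loss. For Huber's contamination model the optimal factor is $\Theta(\sqrt{k})$, and it is attained in closed form.
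\end{abstract}

\section{Introduction}

A classifier with $k$ classes is usually adapted to a prior $\pi=(\pi_1,\dots,\pi_k)$ through a {\em likelihood model} $L$, which assigns positive numbers $L_1(x),\dots,L_k(x)$ to each example $x$. Bayes' Rule gives the posterior and the {\em Maximum A Posteriori} decision
\begin{equation}
L^\pi_i(x)=\frac{\pi_iL_i(x)}{\sum_j\pi_jL_j(x)},\qquad
\MAP_L^\pi(x)=\argmax_i\ \pi_iL_i(x)
\label{eqn:bayes}
\end{equation}
with ties going to the smallest index. Davis \cite{Davis} used Perron--Frobenius theory to show that a positive posterior model and its training priors determine $L(x)$ up to scale (see also \cite{Saerens}). Eqn.~\ref{eqn:bayes} therefore also describes the adaptation of classifiers that estimate posteriors directly.

The update is optimal when each class has one fixed density and $L$ lists these densities. In deployment, the mix of subpopulations inside a class may drift, or examples may be corrupted or perturbed by an adversary. A class is then described by a {\em set} of distributions. For a given prior one can train a minimax classifier (see \cite{Trillos} for adversarial perturbations). When the prior changes, one can retrain or switch to another stored classifier \cite{Provost}. It is not clear that any likelihood model can do this work through Eqn.~\ref{eqn:bayes}.

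For two classes there is a classical answer. Huber \cite{Huber} showed that a clipped likelihood ratio is minimax under contamination. Huber and Strassen \cite{HS} extended this to sets defined by 2-alternating (submodular) capacities, for which the thresholds of one ratio are minimax at every prior. The survey \cite{Fauss} discusses why this theory does not carry over to more classes. For convex sets, tests can be built from the closest pair of distributions in Hellinger distance \cite{Birge,GJN}, with a guaranteed error of the order of the square root of the optimal error. In \cite{GJN} such pairwise tests are combined using shifts computed from a Perron--Frobenius eigenvector. Pairwise outputs can also be coupled into one posterior \cite{HT}. We know of no earlier result giving one likelihood model for three or more general sets that is within a bounded factor of minimax at all priors.

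We show that such a model always exists, and that the best possible factor has order exactly $k$. Nothing is assumed about the sets. The model is obtained by merging any finite collection of classifiers, using only their outputs and their per-class worst-case losses, and the factor does not depend on how many are merged.

Three earlier ideas guided the construction. Evidence against a class is pooled by averaging, as with e-values \cite{VW}. A limited error budget is shared among the competing classes, as a committee is shared among voters in \cite{JMW}. The weights are found with Brouwer's theorem, as in multiple-source adaptation \cite{MMR}.

\section{Approach}

Let $\cP_1,\dots,\cP_k$, with $k\ge2$, be nonempty sets of probability distributions on a measurable space $X$. All functions below are measurable. For $f\ge0$ and an event $A$, write
\begin{equation}
\uE_if=\sup_{P\in\cP_i}\int f\,dP,\qquad \uP_i(A)=\sup_{P\in\cP_i}P(A)
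\end{equation}
These are countably subadditive and satisfy Markov's inequality. A {\em predictor} $q$ maps $X$ to probability vectors, and a hard decision is treated as a one-hot predictor. Its worst-case error and worst-case log loss under the prior $\pi$ are
\begin{equation}
R^\err(\pi,q)=\sum_i\pi_i\,\uE_i(1-q_i),\qquad
R^\lgl(\pi,q)=\sum_i\pi_i\,\uE_i(-\ln q_i)
\end{equation}
where terms with $\pi_i=0$ are omitted. Ideal retraining for $\pi$ achieves the minimax values
\begin{equation}
V^\err(\pi)=\inf_qR^\err(\pi,q),\qquad V^\lgl(\pi)=\inf_qR^\lgl(\pi,q)
\end{equation}

Both the best predictor and the worst distributions change with $\pi$. {\it How close to these values can one likelihood model stay over all priors?} The following two theorems give the answer.

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ with the following property. For all $\cP_1,\dots,\cP_k$ and every $\delta>0$, there is a likelihood model $L:X\to(0,\infty)^k$ such that for every prior $\pi$
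\begin{align}
R^\err(\pi,\MAP_L^\pi)&\le Ck\,V^\err(\pi)+\delta\\
R^\lgl(\pi,L^\pi)&\le Ck\log_2k\;V^\lgl(\pi)+\delta
\end{align}
\end{theorem}

\begin{theorem}\label{thm:lower}
For every $k\ge3$ there are sets $\cP_1,\dots,\cP_k$ on a finite space, each defined by a 2-alternating capacity, with the following property. For every likelihood model $L$ there is a prior $\pi$ such that, for every probability vector $\omega$ of class weights,
\begin{equation}
V^\err(\pi)\le\frac1{k-1},\qquad R^\err(\pi,\MAP_L^\omega)\ge\frac{k-2}{6(k-1)}
\end{equation}
\begin{equation}
V^\lgl(\pi)\le\frac{1+\ln k}{k-1},\qquad R^\lgl(\pi,L^\omega)\ge\frac{(k-2)\ln2}{6(k-1)}
\end{equation}
\end{theorem}

Thus the optimal factor for the error is $\Theta(k)$, and replacing the true prior by tuned weights cannot improve its order. The term $\delta$ is needed for positive models. If the classes are distinct point masses, then $V^\err=0$, but every positive $L$ errs under a sufficiently uneven prior.

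\subsection{Proof of a positive, near-minimax solution}

A {\em library} is a finite nonempty list of predictors $h$, each marked with a type $s\in\{\err,\lgl\}$. Members of type err have losses $f^h_i=1-h_i$. Members of type log are strictly positive and have losses $f^h_i=-\ln h_i$. Each member comes with numbers $e_i(h)\in(0,\infty)$ such that $\uE_if_i^h\le e_i(h)$. Theorem~\ref{thm:upper} will follow from the next statement.

\begin{proposition}\label{prop:merge}
For every library there is a likelihood model $L$, computed from the outputs $h(x)$ and the numbers $e_i(h)$ alone, such that for every prior $\pi$
\begin{align}
R^\err(\pi,\MAP_L^\pi)&\le 10^6\,k\sum_i\pi_ie_i(h)&&\text{for all $h$ of type err}\\
R^\lgl(\pi,L^\pi)&\le 10^6\,k\log_2k\sum_i\pi_ie_i(h)&&\text{for all $h$ of type log}
\end{align}
\end{proposition}

The only property of the losses that we use is that two of them cannot both be small. Put $\varphi_\err(t)=\max\{1-t,0\}$ and $\varphi_\lgl(t)=\exp(-t)$. For $i\ne j$ we have $-\ln h_j\ge1-h_j\ge h_i$, so the loss vector $f$ of a member of type $s$ satisfies
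\begin{equation}
f_j(x)\ge\varphi_s(f_i(x))
\label{eqn:conflict}
\end{equation}
Since $\varphi_s$ is convex, Eqn.~\ref{eqn:conflict} also holds for weighted averages of loss vectors of one type.

\subsubsection{Construction.}
We build a measure $Z_j$ of the evidence against class $j$ and set $L_j=1/Z_j$. A member $h$ offers the evidence $f_j^h$ at the cost $e_j(h)$. Fix positive weights $\mu_j(h)$, to be chosen at the end. For $\alpha>0$ let
\begin{equation}
z_j(\alpha)=\sum_h\mu_j(h)\,\kappa\!\left(\frac{\alpha}{e_j(h)}\right),\qquad
\kappa(t)=\min\left\{\frac1{\sqrt t},\ \frac1t,\ \frac k{t^2}\right\}
\end{equation}
Halving $t$ multiplies each of the three terms by a factor in $[\sqrt2,4]$, so
\begin{equation}
\sqrt2\,z_j(2\alpha)\le z_j(\alpha)\le4\,z_j(2\alpha)
\label{eqn:doubling}
\end{equation}
In particular $z_j$ decreases from $\infty$ to $0$.

For a class $j$ and a budget $\alpha$, call $h$ {\em expensive} if $e_j(h)>\alpha$, {\em cheap} if $e_j(h)\le\alpha/k$, and {\em moderate} otherwise. As $\kappa(t)\ge1$ for $t<1$ and $\kappa(t)=1/t$ for $1\le t\le k$,
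\begin{equation}
\sum_{h\text{ expensive}}\mu_j(h)\le z_j(\alpha),\qquad
\sum_{h\text{ moderate}}\mu_j(h)e_j(h)\le\alpha z_j(\alpha)
\label{eqn:mass}
\end{equation}
For each class $i\ne j$ and each type, select a cheap member of that type with the smallest $e_i(h)$, if there is one. Let $S_{j,\alpha}$ be the set of the at most $2(k-1)$ selected members. Let $\cD=\{2^n:n\in\mathbb Z\}$. For $\alpha\in\cD$, define $u_{j,\alpha}=1$ if $\alpha\ge1$, and otherwise
\begin{equation}
u_{j,\alpha}=\min\Bigl\{1,\ \ \frac1{z_j(\alpha)}\sum_{h\text{ moderate}}\mu_j(h)f_j^h+\sum_{h\in S_{j,\alpha}}f_j^h\Bigr\}
\label{eqn:test}
\end{equation}
Under class $j$, the first sum contributes at most $\alpha$ by Eqn.~\ref{eqn:mass}, and the second at most $2\alpha$. Hence $\uE_ju_{j,\alpha}\le3\alpha$ for all $\alpha\in\cD$. Finally, let
\begin{equation}
Z_j=\sum_{\alpha\in\cD}z_j(\alpha)\,u_{j,\alpha}^3,\qquad L_j=1/Z_j
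\label{eqn:model}
\end{equation}
The terms vanish for all small $\alpha$. For $\alpha\ge1$ they are positive and decay geometrically. Thus $0<L_j<\infty$.

\subsubsection{Two estimates.}
The evidence against a class is rarely large under that class, and rarely small under another class.

\begin{lemma}\label{lem:own}
For each $i$ and $\alpha\in\cD$ there is a function $U\ge0$ with $\uE_iU\le12\alpha$ and $Z_i\le z_i(\alpha)(4+U^3)$.
\end{lemma}

\begin{proof}
Let $U=\sum_{\alpha'<\alpha}(\alpha/\alpha')^{2/3}u_{i,\alpha'}$, with $\alpha'\in\cD$. Then
$\uE_iU\le3\alpha\sum_{n\ge1}2^{-n/3}\le12\alpha$.
By Eqn.~\ref{eqn:doubling}, the terms of $Z_i$ with $\alpha'\ge\alpha$ total at most $z_i(\alpha)\sum_{n\ge0}2^{-n/2}\le4z_i(\alpha)$. The others total at most $z_i(\alpha)\sum_{\alpha'<\alpha}(\alpha/\alpha')^2u_{i,\alpha'}^3\le z_i(\alpha)U^3$. \qed
\end{proof}

For $i\ne j$, a type $s$ and $\eta>0$, let
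\begin{equation}
M^s_{ij}(\eta)=\sum_{h\text{ of type }s:\ e_i(h)\le\eta}\mu_j(h)
\end{equation}
This is the weight that class $j$ gives to the members with loss bound at most $\eta$ on class $i$.

\begin{lemma}\label{lem:other}
If $M=M^s_{ij}(\eta)>0$, there is a function $G\ge0$ with $\uE_iG\le\eta$ and $Z_j\ge\frac M8\,\varphi_s(G)^3$.
\end{lemma}

\begin{proof}
Let $\Gamma$ be the set of members counted in $M$. Take the smallest $\alpha\in\cD$ with $2z_j(\alpha)\le M$. Then $8z_j(\alpha)\ge2z_j(\alpha/2)>M$, so it suffices to find $G$ with $\uE_iG\le\eta$ and $u_{j,\alpha}\ge\varphi_s(G)$. Note that $\varphi_s(G)\le1$ always.

If $\Gamma$ contains a cheap member, then the member $h$ of type $s$ selected for class $i$ has $e_i(h)\le\eta$. Take $G=f_i^h$. The second sum in Eqn.~\ref{eqn:test} is at least $f^h_j\ge\varphi_s(G)$.

Otherwise, by Eqn.~\ref{eqn:mass}, the moderate members of $\Gamma$ have weight at least $M-z_j(\alpha)\ge z_j(\alpha)$. Let $f$ be the $\mu_j$-weighted average of their loss vectors, and take $G=f_i$. Then $\uE_iG\le\eta$, and the normalized first sum in Eqn.~\ref{eqn:test} is at least $f_j\ge\varphi_s(G)$. \qed
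\end{proof}

Fix a prior $\pi$ and a class $i$ with $\pi_i>0$. For $j\ne i$, let $Y_j=\pi_jL_j/(\pi_iL_i)$ be the posterior odds of $j$ against $i$. The two lemmas give
\begin{equation}
Y_j\le B_j^s(\alpha,\eta)\,\frac{4+U^3}{40\,\varphi_s(G)^3},\qquad\text{where}\quad
B_j^s(\alpha,\eta)=\frac{320\,\pi_j\,z_i(\alpha)}{\pi_i\,M^s_{ij}(\eta)}
\label{eqn:odds}
\end{equation}
wherever $\varphi_s(G)>0$. Since $\varphi_s(1/2)\ge1/2$,
\begin{equation}
Y_j\le B_j^s(\alpha,\eta)\quad\text{unless $U>1$ or $G>1/2$}
\label{eqn:tail}
\end{equation}
Under $\uP_i$ these two exceptions have probability at most $12\alpha$ and $2\eta$. The first exception is the same event for all $j$.

The bounds below are expressed through $\cK=\{k^{n/2}:n\in\mathbb Z\}$ and
\begin{equation}
w_i(\alpha)=\alpha z_i(\alpha),\qquad
\bar w_i(\eta)=\max\{w_i(\alpha):\ \alpha\in\mathbb R,\ \sqrt k\,\eta\le\alpha\le k\eta\}
\end{equation}

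\subsubsection{The error.}
Fix $h$ of type err, and omit the type from $M$ and $B$. Define
\begin{equation}
\beta_{ij}(h)=\sum_{\substack{\eta\in\cK\\ \eta\ge e_i(h)}}\frac{\bar w_i(\eta)}{M_{ij}(\eta)}
+\frac1{\sqrt k}\sum_{\substack{\alpha\in\cD\\ \alpha/k\ge e_i(h)}}\frac{w_i(\alpha)}{M_{ij}(\alpha/k)}
\label{eqn:beta-err}
\end{equation}
Every denominator is at least $\mu_j(h)>0$.

Consider $\alpha\in\cD$ with $\alpha\ge ke_i(h)$. We compare class $i$ with its rivals at two accuracies. The fine accuracy is $\alpha/k$. The coarse accuracy $\eta_\alpha$ is the smallest element of $\cK$ that is at least $\alpha/k$. Then $\eta_\alpha<\alpha/\sqrt k$ and $w_i(\alpha)\le\bar w_i(\eta_\alpha)$. Call $\alpha$ {\em good} if
\begin{enumerate}
\item[(a)] $B_j(\alpha,\eta_\alpha)<1$ for every $j\ne i$, and
\item[(b)] $B_j(\alpha,\alpha/k)<1$ for all but at most $\sqrt k$ of the classes $j\ne i$.
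\end{enumerate}
For a good $\alpha$, apply Eqn.~\ref{eqn:tail} with $\eta=\eta_\alpha$ to the exceptional classes in (b), and with $\eta=\alpha/k$ to the others. These values of $\eta$ sum to at most $2\alpha$. Outside an event of upper probability at most $12\alpha+4\alpha$, all $Y_j$ are below 1. Hence
\begin{equation}
\uP_i(\MAP_L^\pi\ne i)\le16\alpha
\label{eqn:good}
\end{equation}

All large $\alpha$ are good, because $z_i(\alpha)\to0$. Let $\alpha^*\ge ke_i(h)$ be the smallest good one. Either $\alpha^*<2ke_i(h)$, or $\alpha=\alpha^*/2$ is at least $ke_i(h)$ and is not good. In the latter case, if (a) fails at class $j$, then
\begin{equation}
\pi_i\alpha\le320\,\pi_j\,\frac{\bar w_i(\eta_\alpha)}{M_{ij}(\eta_\alpha)}
\end{equation}
If (b) fails, the corresponding inequality at the fine accuracy holds for more than $\sqrt k$ classes, and averaging over them gives
\begin{equation}
\pi_i\alpha\le\frac{320}{\sqrt k}\sum_{j\ne i}\pi_j\,\frac{w_i(\alpha)}{M_{ij}(\alpha/k)}
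\end{equation}
In every case, $\pi_i\alpha^*\le2k\pi_ie_i(h)+640\sum_{j\ne i}\pi_j\beta_{ij}(h)$. Write $\beta_j(h)=\sum_{i\ne j}\beta_{ij}(h)$. Applying Eqn.~\ref{eqn:good} at $\alpha^*$ and summing over $i$ yields
\begin{equation}
R^\err(\pi,\MAP_L^\pi)\le32k\sum_i\pi_ie_i(h)+10240\sum_j\pi_j\beta_j(h)
\label{eqn:risk-err}
\end{equation}

\subsubsection{The log loss.}
Now fix $h$ of type log, again omit the type, and define
\begin{equation}
\beta_{ij}(h)=\sum_{\substack{\alpha\in\cD\\ \alpha\ge e_i(h)}}\frac{w_i(\alpha)}{M_{ij}(\alpha)},\qquad
\beta_j(h)=\sum_{i\ne j}\beta_{ij}(h)
\label{eqn:beta-log}
\end{equation}
Fix $j\ne i$ with $\pi_j>0$ (otherwise $Y_j=0$). Let $\alpha_0$ be the smallest element of $\cD$ that is at least $e_i(h)$. For $\alpha\ge\alpha_0$ in $\cD$, put $b_\alpha=B_j(\alpha,\alpha)$. These numbers decrease to 0, so
\begin{equation}
W:=\min\{Y_j,b_{\alpha_0}\}\le\sum_{\alpha\ge\alpha_0}b_\alpha\,\mathbf 1\{Y_j>b_{2\alpha}\}
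\end{equation}
By Eqn.~\ref{eqn:tail}, $\uP_i(Y_j>b_{2\alpha})\le28\alpha$. Therefore
\begin{equation}
\pi_i\uE_iW\le28\,\pi_i\sum_{\alpha\ge\alpha_0}\alpha b_\alpha=8960\,\pi_j\beta_{ij}(h)
\end{equation}

Take $U$ and $G$ at $\alpha=\eta=\alpha_0$, and let $\Lambda=(1+U)^3\exp(3G)\ge1$. Eqn.~\ref{eqn:odds} gives $Y_j\le b_{\alpha_0}\Lambda$, and so $Y_j\le W\Lambda$. It follows that
\begin{equation}
\ln(1+Y_j)\le\ln(1+W)+\ln\Lambda\le W+3U+3G
\end{equation}
Here $\uE_i(3U+3G)\le39\alpha_0\le78e_i(h)$. Since $-\ln L_i^\pi=\ln(1+\sum_{j\ne i}Y_j)\le\sum_{j\ne i}\ln(1+Y_j)$, summing over $i$ and $j$ yields
\begin{equation}
R^\lgl(\pi,L^\pi)\le78k\sum_i\pi_ie_i(h)+8960\sum_j\pi_j\beta_j(h)
\label{eqn:risk-log}
\end{equation}

\subsubsection{Choice of the weights.}
The numbers $\beta_j(h)$ do not depend on the prior. It remains to choose $\mu$ so that each $\beta_j(h)$ is small relative to $e_j(h)$. We first show that this holds on average for every $\mu$.

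Put $\nu_{jh}=\mu_j(h)e_j(h)$ and $c_i=\sum_h\nu_{ih}$. Then
\begin{equation}
w_i(\alpha)=\sum_h\nu_{ih}\,\psi\!\left(\frac\alpha{e_i(h)}\right),\qquad\psi(t)=\min\{\sqrt t,\ 1,\ k/t\}
\end{equation}
A geometric grid of ratio 2 has at most $\log_2k+1$ points in $[1,k]$. The values of $\psi$ at its points below 1 and above $k$ total at most $3.5$ and $2$. Hence
\begin{equation}
\sum_{\alpha\in\cD}w_i(\alpha)\le(\log_2k+7)\,c_i\le\min\{8\log_2k,\ 6\sqrt k\}\,c_i
\label{eqn:fine}
\end{equation}

For $\sqrt k\,\eta\le\alpha\le k\eta$ we have $\psi(\alpha/e_i(h))\le\min\{\sqrt t,1,k^{3/2}/t\}$ with $t=k\eta/e_i(h)$. As $\eta$ runs over $\cK$, the value $t$ runs over a geometric grid of ratio $\sqrt k\ge\sqrt2$. At most four of its points lie in $[1,k^{3/2}]$, and the two tails total at most $6.3$ and $3.5$. Hence the coarse grid loses no logarithm:
\begin{equation}
\sum_{\eta\in\cK}\bar w_i(\eta)\le14\,c_i
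\label{eqn:coarse}
\end{equation}

Whenever $M^s_{ij}(\eta)>0$, its definition gives
\begin{equation}
\sum_{h\text{ of type }s:\ e_i(h)\le\eta}\frac{\mu_j(h)}{M^s_{ij}(\eta)}=1
\label{eqn:column}
\end{equation}
Multiply Eqns.~\ref{eqn:beta-err} and \ref{eqn:beta-log} by $\mu_j(h)$ and sum over $h$. Eqn.~\ref{eqn:column} removes the denominators, and Eqns.~\ref{eqn:fine} and \ref{eqn:coarse} give
\begin{equation}
\sum_{h\text{ of type err}}\mu_j(h)\beta_{ij}(h)\le20\,c_i,\qquad
\sum_{h\text{ of type log}}\mu_j(h)\beta_{ij}(h)\le8\,c_i\log_2k
\end{equation}
Let $\theta_h=20k$ for type err and $\theta_h=8k\log_2k$ for type log. Define $g_{jh}(\nu)=\beta_j(h)/(\theta_he_j(h))$. If $\sum_{j,h}\nu_{jh}=1$, summing over $i\ne j$ gives
\begin{equation}
\sum_{j,h}\nu_{jh}\,g_{jh}(\nu)\le2
\label{eqn:average}
\end{equation}

Let $N$ be the number of pairs $(j,h)$, and let $Q$ be the compact convex set of probability vectors $\nu$ whose entries are all at least $1/(3N)$. On $Q$ the series defining $\beta$ converge uniformly, so $g$ is continuous. By Eqn.~\ref{eqn:average}, the continuous map
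\begin{equation}
\Phi(\nu)_{jh}=\frac{\nu_{jh}\,g_{jh}(\nu)+1/N}{\sum_{j',h'}\nu_{j'h'}\,g_{j'h'}(\nu)+1}
\label{eqn:fixed}
\end{equation}
has denominator at most 3, and so it sends $Q$ into $Q$. Brouwer's theorem gives a fixed point. There $\nu_{jh}g_{jh}(\nu)\le3\nu_{jh}$, which means
\begin{equation}
\beta_j(h)\le3\,\theta_h\,e_j(h)\qquad\text{for all $j$ and $h$}
\end{equation}
Substituting into Eqns.~\ref{eqn:risk-err} and \ref{eqn:risk-log} proves Proposition~\ref{prop:merge}. The fixed point is a nonlinear counterpart of the positive eigenvector in \cite{Davis}, with Eqn.~\ref{eqn:column} in the role of the unit column sums.

\subsubsection{From a library to all predictors.}
Let $0<\gamma\le1/2$. The vectors $(\uE_i(1-q_i))_i$ of all predictors form a bounded subset of $\mathbb R^k$. Choose finitely many predictors whose vectors approximate every vector of this set within $\gamma$ in each coordinate. These are the members of type err.

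Replacing $q_i$ by $(1-\gamma)q_i+\gamma/k$ raises $-\ln q_i$ by at most $2\gamma$ and bounds it by $\ln(k/\gamma)$. The log loss vectors of these modified predictors also form a bounded set, and we choose the members of type log from them in the same way.

Set $e_i(h)=\uE_if_i^h+\gamma$. For every prior $\pi$ and each type $s$, some member of that type has $\sum_i\pi_ie_i(h)\le V^s(\pi)+4\gamma$. Taking $\gamma$ small enough in Proposition~\ref{prop:merge} proves Theorem~\ref{thm:upper} with $C=10^6$. \qed

\subsection{Relationship to the Two-Class Solution}

When the sets are defined by 2-alternating capacities, each pair of classes has its own minimax likelihood ratio \cite{HS}. The ratios of a likelihood model must also multiply to 1 around every cycle of classes. We prove Theorem~\ref{thm:lower} by making the examples Condorcet cycles, so that this requirement is costly.

Let $X$ consist of the cyclic triples $\langle a,b,c\rangle=\langle b,c,a\rangle$ of distinct classes. We read this triple as ``$a$ beats $b$, $b$ beats $c$, and $c$ beats $a$.'' Let $F_{a,c}$ be the set of triples in which $c$ beats $a$. For a fixed $a$, these sets are disjoint. Define
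\begin{equation}
\cP_a=\Bigl\{P:\ P(F_{a,c})=\tfrac1{k-1}\ \text{ for every }c\ne a\Bigr\}
\end{equation}
In other words, class $a$ draws a uniform rival $c$, and an adversary then picks any example in $F_{a,c}$. The upper probability $\uP_a(A)$ is the fraction of the sets $F_{a,c}$ that meet $A$. This is a coverage function, hence 2-alternating, and $\cP_a$ is exactly the set of distributions that it dominates.

Let $\pi^{ab}$ put mass $1/2$ on each of $a$ and $b$. Consider the rule that answers $a$ if the triple contains $a$ and $b$ does not beat $a$ in it, and answers $b$ otherwise. On either class it errs exactly when the rival drawn is the other class. Thus $V^\err(\pi^{ab})\le1/(k-1)$. Now give probability $1-1/(k-1)$ to its answer and the rest to the other class of the pair. The log loss is the binary entropy of $1/(k-1)$, which is at most $(1+\ln k)/(k-1)$.

Fix $L$ and let $\rho_{ab}=L_a/L_b$. Say that the pair $\{a,b\}$ is {\em inverted at} $c$ if
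\begin{equation}
\rho_{ab}(\langle a,b,c\rangle)\le\rho_{ab}(\langle b,a,c\rangle)
\end{equation}
This condition is symmetric in $a$ and $b$. Among any three classes, some pair is inverted at the third. Otherwise each of $\rho_{ab},\rho_{bc},\rho_{ca}$ would be strictly larger at $\langle a,b,c\rangle$ than at $\langle b,a,c\rangle$, although their product is 1 at both. Some pair $\{a,b\}$ is therefore inverted at no fewer than $\binom k3/\binom k2=(k-2)/3$ classes. Take $\pi=\pi^{ab}$.

Suppose that $\MAP_L^\omega$ answers $a$ at $\langle a,b,c\rangle$ and $b$ at $\langle b,a,c\rangle$. Then $\omega_a,\omega_b>0$ and
\begin{equation}
\rho_{ab}(\langle a,b,c\rangle)\ge\omega_b/\omega_a\ge\rho_{ab}(\langle b,a,c\rangle)
\end{equation}
The tie rule makes one of these inequalities strict, so the pair is not inverted at $c$.

Some distribution in $\cP_a$ gives mass $1/(k-1)$ to $\langle a,b,c\rangle$ for every $c\notin\{a,b\}$, and some distribution in $\cP_b$ does the same for $\langle b,a,c\rangle$. Under these two distributions, each inversion adds at least $1/(2(k-1))$ to the error, whatever $\omega$ is. This gives the error bound. At a misclassified example the true class has posterior at most $1/2$, which gives the log loss bound. \qed

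\subsection{Robust Updating Procedure}

Train robust classifiers under any collection of priors, and record a positive bound on the worst-case loss of each classifier on each class. Find a fixed point of Eqn.~\ref{eqn:fixed}, which involves only these bounds. For a test example, evaluate the classifiers and form $L$ from Eqns.~\ref{eqn:test} and \ref{eqn:model}. Only these $k$ numbers, or the posterior under one positive reference prior, need to be kept for the example. Every later change of priors is handled by Eqn.~\ref{eqn:bayes}. No knowledge of how the classifiers' mistakes depend on one another is needed.

An example may also be a sequence of $n$ observations, with arbitrary dependence allowed by the sets $\cP_i$. For fixed $k$, take $\delta=\exp(-n^2)$ in Theorem~\ref{thm:upper}. One likelihood model for each $n$ then attains the minimax error exponent along every sequence of priors, including exponentially uneven ones.

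\section{Example}

For Huber's contamination model \cite{Huber} the factor is smaller, and no library is needed. Let $P_1,\dots,P_k$ be nominal distributions with densities $p_1,\dots,p_k$. For $0<\varepsilon\le1/2$, let $\cP_i$ contain all mixtures $(1-\varepsilon)P_i+\varepsilon P'$ with $P'$ arbitrary.

The nominal likelihoods give no bounded factor. Let the $P_i$ be distinct point masses, and let the prior be $(1-t,t,0,\dots,0)$. The nominal MAP rule has worst-case error at least $\varepsilon(1-t)$, while always answering class 1 has error $t$. The remedy is to raise small likelihoods to a floor,
\begin{equation}
L_i(x)=\max\{p_i(x),\ \tau\,m(x)\},\qquad m(x)=\max_jp_j(x),\qquad\tau=\varepsilon/\sqrt k
\label{eqn:floor}
\end{equation}
with all $L_i(x)=1$ where $m(x)=0$. This formula commutes with scaling, so it applies directly to likelihoods recovered as in \cite{Davis}.

\begin{theorem}\label{thm:huber}
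The model in Eqn.~\ref{eqn:floor} satisfies $R^\err(\pi,\MAP_L^\pi)\le8\sqrt k\,V^\err(\pi)$ for every prior. Conversely, if $\varepsilon\le1/k$ and the $P_i$ are distinct point masses, then every likelihood model has a prior at which the ratio of these two risks is at least $\sqrt k/4$.
\end{theorem}

\begin{proof}
The upper bound holds for any tie rule, so assume that class 1 has the largest prior. Put $\Delta=1-\pi_1$ and $V=V^\err(\pi)$, and let $R_0$ be the Bayes error of the nominal distributions. We claim that
\begin{equation}
V\ge R_0/2,\qquad V\ge\tfrac12\min\{\varepsilon,\Delta\}
\label{eqn:Vlow}
\end{equation}
The first bound holds because $1-\varepsilon\ge1/2$. Placing the contamination of all classes at one point gives $V\ge\varepsilon\Delta$, which proves the second bound when $\pi_1\le1/2$. When $\pi_1>1/2$, take any predictor $q$ and let $r=\sup_x(1-q_1(x))$. Then $q_j\le r$ everywhere for $j\ne1$, so
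\begin{equation}
R^\err(\pi,q)\ge\varepsilon\pi_1r+\Delta(1-r)\ge\min\{\varepsilon/2,\Delta\}
\end{equation}

If $\Delta<\tau\pi_1$, class 1 wins everywhere, and the error is $\Delta\le2V$. Otherwise $\Delta\ge\tau/2$, so $V\ge\tau/4$. The contamination then adds at most $\varepsilon\le4\sqrt k\,V$ to the nominal error.

Let $j=\MAP_L^\pi(x)$. The nominal error exceeds $R_0$ by the integral of $\max_i\pi_ip_i-\pi_jp_j$. This integrand is zero if $m=0$ or $L_j=p_j$. In the remaining case $L_j=\tau m$, which forces $\pi_j=\pi_1$ and $\max_i\pi_ip_i\le\tau m$. Since $\int m\le k$, the excess is at most $k\tau=\sqrt k\,\varepsilon$. If $\Delta<\varepsilon$, then $\pi_j=\pi_1$ means $j=1$, and the excess is also at most $\int\sum_{i\ne1}\pi_ip_i=\Delta$. By Eqn.~\ref{eqn:Vlow} the excess is at most $2\sqrt k\,V$. The total error is at most $(2+2\sqrt k+4\sqrt k)V\le8\sqrt k\,V$.

For the converse, let $P_j$ be the point mass at $x_j$. Both risks are homogeneous in $\pi$, so we may use unnormalized priors with $\pi_1=1$.

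Suppose that $L_1(x_j)\le\tau L_j(x_j)$ for some $j\ne1$. Take $\pi_j=2\tau$ and give weight 0 to the remaining classes. Class 1 loses at $x_j$, so the worst-case error is at least $\varepsilon$. Always answering class 1 costs $2\tau$, and the ratio is at least $\sqrt k/2$.

Otherwise, take $\pi_j=\tau$ for every $j\ne1$. Each such class loses at $x_j$, so the worst-case error is at least $(k-1)\tau$. Answering $j$ at each $x_j$ costs at most $\varepsilon(1+(k-1)\tau)\le2\varepsilon$. The ratio is at least $(k-1)/(2\sqrt k)\ge\sqrt k/4$. \qed
\end{proof}

For the two unit-variance Gaussians with means $-1$ and $1$ used in \cite{Davis}, a contamination level of $\varepsilon=.05$ gives $\tau\approx.035$. Under the priors $(.8,.2)$ the floor leaves the decision boundary at $\frac12\ln4\approx.69$. Once the prior odds exceed $1/\tau\approx28$, the rule always selects the more common class.

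\section{Summary}

We showed that uncertain classes always admit likelihoods. For any $k$ sets of distributions, one positive model can be moved to every prior by Bayes' Rule, with worst-case error within $O(k)$ of minimax retraining and an arbitrarily small additive term. The order $k$ cannot be improved, even within the Huber--Strassen family and with freely tuned class weights. Under contamination the optimal order is $\sqrt k$, and a floor on the recovered likelihoods attains it.

Three matters remain open. The constant in the general upper bound is large and was not optimized. We give no running time bound for finding the weights. For the log loss, the optimal factor is located only between the orders $k/\log k$ and $k\log k$.

\end{document}
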